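# THE CRITICAL RATIO OF TWO STEP SIZES IN SUBGRADIENT EXTRAGRADIENT METHODS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial subgradient extragradient methods of Tan and Li use two step sizes with ratio $\phi$. They are known to converge to the minimum-norm solution when $\phi<\phi_*:=2/(1+\mu)$, where $\mu\in(0,1)$ is the tolerance in the step size criterion. We study what happens at and beyond $\phi_*$ for $L$-Lipschitz operators in real Hilbert spaces, under the usual weak continuity assumption. With either adaptive criterion, convergence holds on all pseudomonotone problems if and only if $\phi<\phi_*$, and on all monotone problems if and only if $\phi\le\phi_*$. With a constant step size at most $\mu/L$, convergence persists at $\phi_*$ for pseudomonotone problems that have a solution in the interior of the feasible set, although the usual descent term vanishes. Without inertia and anchoring, the residuals of such problems are then fourth-power summable. For unconstrained problems and $\phi=2/(1+\mu+\delta)$ with small $\delta\ge0$, the best residual of this plain iteration in $N$ steps has worst-case order exactly $\min\{N^{-1/4},(\delta N)^{-1/2}\}$. All counterexamples are planar.

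2020 *Mathematics Subject Classification.* Primary: 47J20, 47J25; Secondary: 65K15.

*Key words and phrases.* Variational inequality, subgradient extragradient method, pseudomonotone mapping, critical step size, exact convergence rate.

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $Proj_{\mathcal C}$ is the metric projection onto $\mathcal C$. An operator $Q:\mathcal H\to\mathcal H$ is called

1. *$L$-Lipschitz* if $\|Qx-Qy\|\le L\|x-y\|$ for all $x,y$;
2. *monotone* if $\langle Qx-Qy,x-y\rangle\ge0$ for all $x,y$;
3. *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$ for all $x,y$.

We consider the problem
$$\text{find } z\in\mathcal C \text{ such that } \langle Qz,x-z\rangle\ge0\quad\forall x\in\mathcal C,\tag{VIP}$$
and write $\mathrm{VI}(\mathcal C,Q)$ for its solution set. If $Q$ is continuous and pseudomonotone, Minty's lemma says that $z\in\mathcal C$ is a solution exactly when $\langle Qx,x-z\rangle\ge0$ for all $x\in\mathcal C$. The solution set is therefore closed and convex. When it is nonempty, $x^\dagger$ denotes its element of least norm.

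The subgradient extragradient method of Censor, Gibali and Reich [4] replaces the second projection in Korpelevich's method [7] by a projection onto a half-space. Tan and Li [15] gave the two projections different step sizes, and combined this with inertia and with anchoring at the origin.

---

**Algorithm 1.1** (Tan and Li [15])

**Initialization:** Take $\mu\in(0,1)$, $\phi>0$, $\rho>0$, positive sequences $\{\theta_n\}$ and $\{\epsilon_n\}$, and $x_0,x_1\in\mathcal H$.

**Step 1.** Set $v_n=(1-\theta_n)(x_n+\rho_n(x_n-x_{n-1}))$, where $\rho_n=\min\{\rho,\epsilon_n/\|x_n-x_{n-1}\|\}$, and $\rho_n=\rho$ if $x_n=x_{n-1}$.

**Step 2.** Set $d_n=Proj_{\mathcal C}(v_n-\chi_nQv_n)$.

**Step 3.** Set $x_{n+1}=Proj_{T_n}(v_n-\phi\chi_nQd_n)$, where $T_n=\{x:\langle v_n-\chi_nQv_n-d_n,x-d_n\rangle\le0\}$.

---

Put $b_n=\langle Qv_n-Qd_n,x_{n+1}-d_n\rangle$ and $\Sigma_n=\|v_n-d_n\|^2+\|x_{n+1}-d_n\|^2$. We consider three step size criteria.

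- **(S1)** Given $\chi_1>0$ and summable $\xi_n\ge0$, set $\chi_{n+1}=\min\{\mu\Sigma_n/(2b_n),\chi_n+\xi_n\}$. The first entry is omitted if $b_n\le0$.
- **(S2)** Given $\zeta>0$ and $\ell\in(0,1)$, let $\chi_n$ be the largest of $\zeta,\zeta\ell,\zeta\ell^2,\dots$ whose trial points satisfy $2\chi_nb_n\le\mu\Sigma_n$.
- **(S3)** Set $\chi_n=\chi$, where $0<\chi L\le\mu$.

Criteria (S1) and (S2), which build on [8] and [3], give Algorithms 2.1 and 2.3 of [15]. We omit the stopping test "$v_n=d_n$ or $Qd_n=0$", which is never triggered in our counterexamples.

Tan and Li proved that $x_n\to x^\dagger$ when
$$0<\phi<\phi_*:=\frac2{1+\mu}.$$
However, the smallest errors in [15, Table 1] are obtained with $\mu=0.4$ and $\phi=1.5$, whereas $\phi_*=10/7$ for this $\mu$. This raises a question. *Is $\phi_*$ a real barrier, and what does the method do at $\phi=\phi_*$?*

The same constant appears in related work. Boţ, Csetnek and Vuong [1] and Boţ, Sedlmayer and Vuong [2] obtain it as a strict upper bound for the relaxation parameter of the forward-backward-forward method. When $\mathcal C=\mathcal H$, that method coincides with Steps 2 and 3. In this case $\phi_*\chi_n$ is also twice the lower bound for the projection-type step in [17, Lemma 3.2], so a step with ratio $\phi_*$ may be a reflection and make no progress. Below $\phi_*$, the standard argument gives square-summable residuals and the familiar best-iterate rate $O(N^{-1/2})$; compare [5]. Ratios below one are studied under a weak Minty condition in [6, 11], with a matching lower bound in [11]. Sharp parameter bounds for other methods on monotone problems are given in [13, 14]. To our knowledge, neither the sharpness of $\phi_*$ for pseudomonotone operators nor the behavior at $\phi_*$ has been determined.

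We show that $\phi_*$ is a barrier, and that the behavior at $\phi_*$ depends on both the operator and the criterion. Under Conditions (C1)–(C3) below, the exact ranges are as follows.

| Criterion | Class of problems | Convergent on the class exactly when |
|---|---|---|
| (S1) or (S2) | pseudomonotone | $\phi<\phi_*$ |
| (S1) or (S2) | monotone | $\phi\le\phi_*$ |
| (S3) | pseudomonotone, with a solution in $\operatorname{int}\mathcal C$ | $\phi\le\phi_*$ |

The last row requires a different argument from the usual one. At $\phi_*$, the decrease of the distance to a solution no longer controls the residual. We show that the *increments* of the residual are still square-summable along the plain iteration, and then interpolate. This gives the rate $N^{-1/4}$, which is optimal for that iteration (Theorem 2.11).

The interpolation step is the next lemma. It adapts the integration-by-parts proof of the Gagliardo–Nirenberg inequality $\|y'\|_4^2\le3\|y\|_\infty\|y''\|_2$; see [10].

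**Lemma 1.1.** *Let $y_0,\dots,y_N$ and $q_0,\dots,q_N$ be vectors of norm at most $R$. Suppose that, for $0\le k<N$,*
$$\|y_k-y_{k+1}-2q_k\|^2\le\eta_k,\qquad \|q_{k+1}-q_k\|^2\le2\big(\|q_{k+1}\|^2-\|q_k\|^2\big)+\eta_k.\tag{1.1}$$
*Put $E=\sum_{k<N}\eta_k$. Then*
$$\sum_{k<N}\|q_k\|^4\le10R^4+4R^2E,\qquad \|q_0\|^2\le\frac E2+\Big(\frac{10R^4+4R^2E}{N}\Big)^{1/2}.$$

*Proof.* Let $A=\sum_{k<N}\|q_k\|^4$ and $f_k=\|q_k\|^2q_k$. Summing the second inequality in (1.1) gives $\sum_{k<N}\|q_{k+1}-q_k\|^2\le2R^2+E$. The derivative of $q\mapsto\|q\|^2q$ has norm at most $3\|q\|^2$, so
$$\sum_{k=1}^{N-1}\|f_k-f_{k-1}\|\le\frac32\sum_{k=1}^{N-1}\big(\|q_k\|^2+\|q_{k-1}\|^2\big)\|q_k-q_{k-1}\|\le3\sqrt{A(2R^2+E)}.$$
By the first inequality in (1.1) and summation by parts,
$$\begin{aligned}2A&\le\sum_{k<N}\langle f_k,y_k-y_{k+1}\rangle+R\sqrt{AE}\\&=\langle f_0,y_0\rangle-\langle f_{N-1},y_N\rangle+\sum_{k=1}^{N-1}\langle f_k-f_{k-1},y_k\rangle+R\sqrt{AE}\\&\le2R^4+4R\sqrt{A(2R^2+E)}\le2R^4+A+4R^2(2R^2+E).\end{aligned}$$
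This is the first assertion. By (1.1), we also have $\|q_0\|^2\le\|q_k\|^2+E/2$ for every $k$. Minimizing over $k<N$ gives the second. □

## 2. Main results

We work under the following conditions, which are those of [15].

- **(C1)** $\mathrm{VI}(\mathcal C,Q)\ne\emptyset$.
- **(C2)** $Q$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and sequentially weakly continuous on $\mathcal C$. The last requirement may be dropped if $Q$ is monotone.
- **(C3)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$, and $\epsilon_n/\theta_n\to0$.

Fix $\mu$, $\phi$ and a criterion. We call Algorithm 1.1 *convergent on a class of problems* if $x_n\to x^\dagger$ in norm for every problem in the class satisfying (C1) and (C2), all admissible choices of the other parameters, and all initial points.

To describe one step from a point $v$ with step size $\chi$, we write
$$d=Proj_{\mathcal C}(v-\chi Qv),\qquad \nu=v-\chi Qv-d,\qquad v^+=Proj_T(v-\phi\chi Qd),$$
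where $T=\{x:\langle\nu,x-d\rangle\le0\}$. We also put
$$u=v-d,\qquad w=v^+-d,\qquad e=\chi(Qv-Qd),\qquad g=(1-\phi)u+\phi e,$$
and $D(z)=\|v-z\|^2-\|v^+-z\|^2$. A subscript $n$ means that $v=v_n$ and $\chi=\chi_n$, so that $v^+=x_{n+1}$.

### 2.1. The exact range for adaptive step sizes

The first three lemmas are variants of known estimates; see [15, Lemmas 2.1, 2.2 and 2.4] and [16, Lemma 3.3]. We include proofs because we need some terms that are usually discarded.

**Lemma 2.1.** *Under (C2) and any of (S1)–(S3), we have $0<\inf\chi_n\le\sup\chi_n<\infty$, and $2\langle e_n,w_n\rangle\le\mu_n\Sigma_n$ for a sequence $\mu_n\to\mu$.*

*Proof.* We always have $2b_n\le L\Sigma_n$. This settles (S3) and (S2) with $\mu_n=\mu$, where $\chi_n\ge\min\{\zeta,\ell\mu/L\}$ in the latter case. Under (S1), it gives $\min\{\chi_1,\mu/L\}\le\chi_{n+1}\le\chi_n+\xi_n$. Hence $\{\chi_n\}$ has a positive limit, and we take $\mu_n=\mu\chi_n/\chi_{n+1}$. □

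**Lemma 2.2.** *Let $Q$ be pseudomonotone and $z\in\mathrm{VI}(\mathcal C,Q)$. Then $\|w\|\le\|g\|$, and there is $t\ge0$ such that $w=g+(\phi-t)\nu$ and*
$$D(z)\ge\|u\|^2-\|g\|^2+\|w-g\|^2+2t\langle\nu,d-z\rangle.\tag{2.1}$$
*The last term is nonnegative. In particular,*
$$D(z)\ge\|u\|^2+\|w\|^2+2(\phi-1)\langle u,w\rangle-2\phi\langle e,w\rangle.\tag{2.2}$$

*Proof.* Since $\chi Qd=u-e-\nu$, we have $v-\phi\chi Qd-d=g+\phi\nu$. Projecting onto $T$ gives $w=g+(\phi-t)\nu$, where $t\ge0$, $\langle\nu,w\rangle\le0$ and $t\langle\nu,w\rangle=0$. Thus $\langle w-g,w\rangle\le0$, that is, $\|w\|^2\le\|g\|^2-\|w-g\|^2$. Moreover, $u-w=\phi\chi Qd+t\nu$, so
$$D(z)=\|u\|^2-\|w\|^2+2\phi\chi\langle Qd,d-z\rangle+2t\langle\nu,d-z\rangle.$$
The first inner product is nonnegative by pseudomonotonicity, and the second by the projection inequality. This proves (2.1). Expanding the squares gives (2.2). □

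**Lemma 2.3.** *Assume (C2) and $\inf\chi_n>0$. If $v_n\rightharpoonup z$ and $u_n\to0$ along a subsequence, then $z\in\mathrm{VI}(\mathcal C,Q)$.*

*Proof.* We work along the subsequence, so that $d_n\rightharpoonup z\in\mathcal C$. Fix $x\in\mathcal C$. The projection inequality gives $\eta_n:=\max\{0,\langle Qd_n,d_n-x\rangle\}\to0$. If $Q$ is monotone, then $\langle Qx,x-d_n\rangle\ge-\eta_n$.

Otherwise we may assume $Qz\ne0$, and weak continuity gives $\liminf\|Qd_n\|>0$. The points $x_n'=x+\eta_nQd_n/\|Qd_n\|^2$ tend to $x$ and satisfy $\langle Qd_n,x_n'-d_n\rangle\ge0$. Hence $\langle Qx_n',x_n'-d_n\rangle\ge0$.

In both cases $\langle Qx,x-z\rangle\ge0$, and Minty's lemma applies. □

The next lemma modifies the usual argument for anchored iterations (compare [12]). It asks for descent over a block of steps only.

**Lemma 2.4.** *Assume (C1)–(C3) and $\inf\chi_n>0$. Let $Z\subset\mathrm{VI}(\mathcal C,Q)$ have $x^\dagger$ in its closure, and suppose that each $z\in Z$ satisfies $D_n(z)\ge0$ for large $n$. Then $\{x_n\}$ is bounded and $v_n-x_n\to0$.*

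*Suppose also that, for each $z\in Z$ and $\gamma>0$, there are $m\ge1$ and $\gamma'>0$ such that, for large $n$,*
$$\|u_n\|\ge\gamma\quad\Longrightarrow\quad\sum_{j=n}^{n+m-1}D_j(z)\ge\gamma'.\tag{2.3}$$
*Then $x_n\to x^\dagger$.*

*Proof.* Write $v_n=(1-\theta_n)x_n+\theta_nh_n$, where $\|h_n\|\le\epsilon_n/\theta_n\to0$. For $z\in Z$ and large $n$,
$$\|x_{n+1}-z\|\le(1-\theta_n)\|x_n-z\|+\theta_n\|h_n-z\|.$$
This proves the first assertion. Put $p_n=\|x_n-z\|^2$ and $s_n=2\langle z-h_n,z-v_n\rangle$. The sequence $\{s_n\}$ is bounded, and
$$p_{n+1}\le(1-\theta_n)p_n+\theta_ns_n-D_n(z).\tag{2.4}$$

Fix $\eta>0$. Every solution $y$ satisfies $\langle x^\dagger,x^\dagger-y\rangle\le0$. By Lemma 2.3 and weak compactness, there is $\gamma>0$ such that $\langle x^\dagger,x^\dagger-v_n\rangle\le\eta/4$ for all large $n$ with $\|u_n\|<\gamma$. Choose $z\in Z$ so close to $x^\dagger$ that $\|z-x^\dagger\|^2\le\eta$ and $s_n\le\eta$ for all large such $n$. By (2.3) and (2.4), each large $n$ satisfies
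$$p_{n+1}-\eta\le(1-\theta_n)(p_n-\eta)\qquad\text{or}\qquad p_{n+m}\le p_n-\gamma'/2.$$

Starting from a large index, move from $n$ to $n+1$ if the first alternative holds, and to $n+m$ otherwise. Along these indices, $\max\{p_n-\eta,0\}$ is nonincreasing. It tends to zero: this is clear if the second move occurs infinitely often, and it follows from $\sum\theta_n=\infty$ otherwise. The gaps are at most $m$ and $p_{n+1}\le p_n+o(1)$, so $\limsup p_n\le\eta$. Thus $\limsup\|x_n-x^\dagger\|\le2\sqrt\eta$. □

**Theorem 2.5.** *Let $\mu\in(0,1)$ and $\phi>0$, and use (S1) or (S2). Under (C1)–(C3), Algorithm 1.1 is*

1. *convergent on pseudomonotone problems if and only if $\phi<\phi_*$;*
2. *convergent on monotone problems if and only if $\phi\le\phi_*$.*

*The two sufficiency statements also hold for (S3).*

*Proof.* By (2.2) and Lemma 2.1,
$$D_n(z)\ge\big(1-|1-\phi|-\phi\mu_n\big)\Sigma_n.\tag{2.5}$$
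If $\phi<\phi_*$, the coefficient has a positive limit, and Lemma 2.4 applies with $Z=\{x^\dagger\}$ and $m=1$. This case is the result of Tan and Li.

Now let $\phi=\phi_*$ and let $Q$ be monotone. Then $\phi>1$ and $2-\phi=\phi\mu$, so (2.2) reads
$$D_n(z)\ge\phi\mu\Sigma_n+(\phi-1)\|u_n+w_n\|^2-2\phi\langle e_n,w_n\rangle.$$
With $B=L\sup\chi_n$, monotonicity gives
$$\langle e_n,w_n\rangle\le\langle e_n,u_n+w_n\rangle\le B\sqrt{\Sigma_n}\,\|u_n+w_n\|.$$
Average this bound and that of Lemma 2.1 with weights $\tau\in(0,1)$ and $1-\tau$. Completing the square yields
$$D_n(z)\ge\Big(\phi\mu-\phi(1-\tau)\mu_n-\frac{\phi^2B^2\tau^2}{\phi-1}\Big)\Sigma_n.\tag{2.6}$$
For small $\tau$ the coefficient has a positive limit, so Lemma 2.4 applies again.

Necessity is proved in Section 3. Example 3.2 gives a pseudomonotone failure at $\phi=\phi_*$, and Example 3.3 gives a monotone failure for every $\phi>\phi_*$. □

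**Remark 2.6.** Algorithms 2.2 and 2.4 of [15] put the factor $\phi$ in the first projection. They are Algorithm 1.1 with step size $\phi\chi_n$, ratio $1/\phi$ and tolerance $\phi\mu$. Theorem 2.5 therefore shows that the lower end of their interval $1/(2-\mu)<\phi<1/\mu$ is exact.

So is the upper end, because Algorithm 1.1 can fail with any ratio when its tolerance is at least one. In $\mathbb R^2=\mathbb C$, take $\mathcal C=\{1\}$, $Qx=x-1-i$, $\chi_1=\zeta=1$, $\xi_n=0$ and $x_0=x_1=0$. Then $T_n=\{\operatorname{Im}x\le0\}$, $2b_n=\Sigma_n=2$ and $x_n=0$ for all $n$.

### 2.2. The critical ratio with a constant step size

The adaptive criteria compare $Q$ only at $v$ and $d$. A constant step size also controls the change of $Q$ between $d$ and $v^+$, and the next lemma uses this. When $\mathcal C=\mathcal H$, we allow $r=\infty$.

**Lemma 2.7.** *Let $Q$ be pseudomonotone and $L$-Lipschitz, $\chi L\le\mu$ and $\phi=\phi_*$. Suppose that $\mathcal C$ contains the ball of radius $r>0$ about a solution $z$, and that $\|v-z\|\le R$. Put*
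$$q=\chi Qv,\qquad q^+=\chi Qv^+,\qquad K=\frac{21(1+2R/r)}{1-\mu}.$$
*Then $\|g\|\le\|u\|$, $\|q\|\le R$, $\|\nu\|^2\le KD(z)$, and*
$$\|v-v^+-2q\|^2\le KD(z),\qquad\|q^+-q\|^2\le2\big(\|q^+\|^2-\|q\|^2\big)+KD(z).\tag{2.7}$$

*Proof.* Write $D=D(z)$ and $c=e+\mu u$. Since $\phi(1+\mu)=2$, we have $g=\phi c-u$. The inequality $\|e\|\le\mu\|u\|$ is equivalent to $\|c\|^2\le2\mu\langle c,u\rangle$. Therefore
$$\|u\|^2-\|g\|^2=2\phi\langle c,u\rangle-\phi^2\|c\|^2\ge\phi^2(1-\mu)\langle c,u\rangle\ge0.$$
As $\phi>1$, it follows from (2.1) that
$$\langle c,u\rangle\le\frac D{1-\mu},\qquad\phi^2\|c\|^2\le\frac{2D}{1-\mu},\qquad\|w-g\|^2\le D.\tag{2.8}$$

Next we estimate $\nu$, which vanishes if $\mathcal C=\mathcal H$. Since $z$ is interior, $Qz=0$. Hence $\|q\|\le R$ and $\|\nu\|\le\|v-q-z\|\le2R$. The ball condition gives $\langle\nu,d-z\rangle\ge r\|\nu\|$, so $2tr\|\nu\|\le D$ by (2.1). Also,
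$$\|\nu\|^2\le\phi\|\nu\|^2=\langle w-g,\nu\rangle+t\|\nu\|^2\le\tfrac12\|w-g\|^2+\tfrac12\|\nu\|^2+2Rt\|\nu\|.$$
Consequently,
$$\|\nu\|^2\le(1+2R/r)D.\tag{2.9}$$
From $q=u-\nu$ we obtain $v-v^+-2q=-\phi c-(w-g)+2\nu$. The first inequality in (2.7) now follows from (2.8) and (2.9).

Finally, let $y=q^+-q$. Then $y+e=\chi(Qv^+-Qd)$ has norm at most $\mu\|w\|\le\mu\|g\|\le\mu\|u\|$. Thus
$$\langle y+c,u\rangle=\langle y+e,u\rangle+\mu\|u\|^2\ge0.$$
It follows that
$$\|q^+\|^2-\|q\|^2=\|y\|^2+2\langle y,u\rangle-2\langle y,\nu\rangle\ge\tfrac12\|y\|^2-2\langle c,u\rangle-2\|\nu\|^2.$$
Together with (2.8) and (2.9), this gives the second inequality in (2.7). □

We first treat the *plain iteration*, which has constant step size and neither inertia nor anchoring:
$$x_{k+1}=x_k^+,\qquad k\ge0.\tag{2.10}$$

**Theorem 2.8.** *Assume (C1), (C2), $\chi L\le\mu$ and $\phi=\phi_*$. Suppose that $\mathcal C$ contains the ball of radius $r>0$ about a solution $z$, and put $R=\|x_0-z\|$. Then (2.10) converges weakly to a solution, and*
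$$\sum_{k=0}^\infty\|\chi Qx_k\|^4\le\frac{94(1+2R/r)}{1-\mu}\,R^4.\tag{2.11}$$

*Proof.* By (2.1) and $\|g\|\le\|u\|$, the distance from $x_k$ to each solution is nonincreasing. In particular, $\|x_k-z\|\le R$ and $\sum_kD_k(z)\le R^2$. By Lemma 2.7, we may apply Lemma 1.1 with $y_k=x_k-z$, $q_k=\chi Qx_k$ and $\eta_k=KD_k(z)$. This bounds the sum in (2.11) by $(10+4K)R^4$, which proves (2.11).

We also obtain $u_k=q_k+\nu_k\to0$. By Lemma 2.3, every weak cluster point is a solution. Weak convergence follows from Opial's lemma. □

**Theorem 2.9.** *Under (C1)–(C3), Algorithm 1.1 with (S3) is convergent on pseudomonotone problems having a solution in $\operatorname{int}\mathcal C$ if and only if $\phi\le\phi_*$.*

*Proof.* The case $\phi<\phi_*$ is in Theorem 2.5, and Example 3.1 rules out $\phi>\phi_*$. Let $\phi=\phi_*$ and $Z=\mathrm{VI}(\mathcal C,Q)\cap\operatorname{int}\mathcal C$. By convexity, $x^\dagger$ is in the closure of $Z$. Lemma 2.7 gives $D_n(z)\ge0$ for $z\in Z$, so the first part of Lemma 2.4 applies. It remains to verify (2.3).

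Fix $z\in Z$ and $R>\sup_n\|v_n-z\|$. The sequences are bounded, $Q$ is Lipschitz, and $v_{n+1}-x_{n+1}\to0$. Hence (2.7) shows that $y_n=v_n-z$ and $q_n=\chi Qv_n$ satisfy (1.1) with $\eta_n=KD_n(z)+o(1)$.

Given $\gamma>0$, choose $m$ and $\gamma'>0$ with
$$(14R^4/m)^{1/2}\le\gamma^2/8,\qquad 2K\gamma'\le\min\{R^2,\gamma^2/4\}.$$
Suppose that $n$ is large and $\sum_{j=n}^{n+m-1}D_j(z)<\gamma'$. Apply Lemma 1.1 to this block, where $E\le2K\gamma'$. It gives $\|q_n\|^2\le\gamma^2/4$. Also $\|\nu_n\|^2\le K\gamma'\le\gamma^2/8$. Thus $\|u_n\|\le\|q_n\|+\|\nu_n\|<\gamma$, which proves (2.3). □

### 2.3. The exact rate near the critical ratio

In all constructions we identify $\mathbb R^2$ with $\mathbb C$, with inner product $\operatorname{Re}(x\bar y)$.

**Lemma 2.10.**

1. *Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $\psi(s+2\pi)=\psi(s)+2\pi$ and $0\le\psi(s)-s<\pi/2$. For any positive function $\lambda$ on $\mathbb C$, the operator $Qx=-i\lambda(x)|x|e^{i\psi(\arg x)}$, with $Q0=0$, is pseudomonotone and vanishes only at $0$.*

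2. *In particular, let $Qx=-i\lambda(\arg x)x$, where $\lambda$ is positive, continuous, $2\pi$-periodic and piecewise $C^1$. If $\lambda^2+\mu|\lambda'|\le\mu^2$, then $Q$ is $\mu$-Lipschitz. With $\mathcal C=\mathbb C$ and $\chi=1$, one step from $v\ne0$ is*
$$v^+=(1-\phi ab+i\phi b)v,\qquad a=\lambda(\arg v),\quad b=\lambda(\arg v+\arctan a).\tag{2.12}$$

*Proof.* (1) Let $x$ move along a line in the direction $e^{i\gamma}$. We must show that $\langle Qx,e^{i\gamma}\rangle$ stays nonnegative once it is nonnegative. For $x\ne0$ it has the sign of $\sin(\psi(\arg x)-\gamma)$. There are three cases.

- If $\arg x$ increases through $(\gamma-\pi,\gamma)$, then $\psi(\arg x)-\gamma$ is nondecreasing in $(-\pi,\pi/2)$.
- If $\arg x$ decreases through $(\gamma,\gamma+\pi)$, then $\psi(\arg x)-\gamma$ is nonincreasing in $(0,3\pi/2)$.
- If the line passes through $0$, the sine is a nonpositive constant before $0$ and a nonnegative constant after $0$.

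The required property holds in each case.

(2) In the polar frame, the Jacobian of $Q$ is $\begin{pmatrix}0&\lambda\\-\lambda&-\lambda'\end{pmatrix}$. Its norm is the positive root of $\sigma^2-|\lambda'|\sigma-\lambda^2$, which is at most $\mu$ under the stated condition. Formula (2.12) follows from $d=(1+ia)v$ and $v^+=v+i\phi bd$. □

Let $W_N(\mu,\phi)$ be the supremum of
$$\min_{0\le k<N}\frac{\chi\|Qx_k\|}{\|x_0-z\|}$$
over all runs of (2.10) with $\mathcal C=\mathcal H$, $Q$ satisfying (C2), $\chi L\le\mu$, $Qz=0$ and $x_0\ne z$.

**Theorem 2.11.** *For each $\mu\in(0,1)$ there are $c_1,c_2,\delta_0>0$, depending only on $\mu$, such that for all $N\ge1$ and $0\le\delta\le\delta_0$,*
$$c_1\,\omega\le W_N\Big(\mu,\frac2{1+\mu+\delta}\Big)\le c_2\,\omega,\qquad\omega:=\min\big\{N^{-1/4},(\delta N)^{-1/2}\big\}.$$
*Here $\omega=N^{-1/4}$ if $\delta=0$. The lower bound holds already in $\mathbb R^2$.*

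*Proof.* Let $\phi=2/(1+\mu+\delta)$ with $\delta\le(1-\mu)/2$, so that $\phi>1$.

*Upper bound.* Put $R=\|x_0-z\|$. Theorem 2.8, with $\mu+\delta$ in place of $\mu$, gives $\sum\|\chi Qx_k\|^4\le340R^4/(1-\mu)$. The coefficient in (2.5) is $\phi\delta\ge\delta$, so also $\delta\sum\|\chi Qx_k\|^2\le R^2$. These two estimates prove the upper bound.

*Lower bound.* For $h=2\pi/j$ with $j$ a large integer, put
$$\tau=\frac{\delta h+h^3/\mu}{2(1-\mu)},\qquad\alpha=\frac h2+\tau,\qquad\beta=\frac h2-\tau,\qquad a=\tan\alpha,\qquad b=\frac{\cos\alpha\,\sin h}{\phi\cos\beta}.$$
As $(h,\delta)\to0$, we have $\tau/h\to0$ and $b/a\to1+\mu$. Hence there are $h_0\in(0,1]$ and $\delta_0\in(0,(1-\mu)/2]$ such that $0<\beta<\alpha<h$ and $a<b$ whenever $h\le h_0$ and $\delta\le\delta_0$. Since $b\le h/\phi\le h$ and $a\ge\alpha$,
$$b-a\le\frac h\phi-\alpha=\mu\beta-\frac{h^3}{2\mu}\le\Big(\mu-\frac{b^2}\mu\Big)\beta.\tag{2.13}$$

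Let $\lambda$ be the $h$-periodic piecewise affine function with nodes $\lambda(0)=a$, $\lambda(\alpha)=b$ and $\lambda(h)=a$. Then $\lambda\le b$ and $|\lambda'|\le(b-a)/\beta$. By (2.13) and Lemma 2.10, the operator $Qx=-i\lambda(\arg x)x$ is pseudomonotone and $\mu$-Lipschitz.

Take $\chi=1$ and $x_0=1$. Since $\beta=h-\alpha$, we have
$$1-\phi ab+i\phi b=\sigma e^{ih},\qquad\sigma:=\frac{\cos\alpha}{\cos\beta}\ge1-4\tau h.$$
Thus (2.12) gives $x_k=\sigma^ke^{ikh}$ and $|Qx_k|=a\sigma^k$.

Fix $c\in(0,h_0]$ with $2(c^2+c^4/\mu)/(1-\mu)\le1/2$, and choose $j$ so that $c\omega/2\le h\le c\omega$. Then $4\tau hN\le1/2$. For $k<N$ we therefore have $\sigma^k\ge1/2$ and $|Qx_k|\ge h/4\ge c\omega/8$. □

**Remark 2.12.** In the setting of Theorem 2.11, the worst-case number of steps needed to reach relative residual $\varepsilon$ has order $\varepsilon^{-2}$ for fixed small $\delta>0$, and order $\varepsilon^{-4}$ at $\delta=0$. This slowdown cannot occur for monotone operators, whose residuals remain square-summable at $\phi_*$ by (2.6).

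## 3. Counterexamples

This section proves the necessity statements in Theorems 2.5 and 2.9. Each problem below is planar, satisfies (C1) and (C2), and has a unique solution.

**Example 3.1** (Exponential divergence above $\phi_*$). *Let $\phi>\phi_*$. Fix any of (S1)–(S3) and any admissible values of the other parameters. There are a pseudomonotone problem with $\mathcal C=\mathbb C$ and initial points for which $|x_n|\to\infty$ exponentially.*

*Proof.* Choose $p$ with $\max\{2,\phi\}<p<\phi(1+\mu)$. There is a smooth positive $p$-periodic function $\Lambda$ with
$$\max|\Lambda'|<\mu,\qquad\Lambda(0)=1,\qquad\Lambda'(0)=0,\qquad\Lambda(1)=p/\phi,\qquad-1/\phi<\Lambda'(1)<0.$$
Indeed, the piecewise affine interpolant of the prescribed values has slopes of modulus less than $\mu$, and it suffices to modify it near the nodes.

Let $\bar\chi$ be $\chi_1+\sum\xi_n$, $\zeta$ or $\chi$, according to the criterion. For $h=2\pi/(jp)$ with $j$ a large integer, define
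$$\lambda(s)=h\Lambda(s/h),\qquad Qx=-i\lambda(\arg x)x/\bar\chi.$$
By Lemma 2.10, $Q$ is pseudomonotone and Lipschitz with $L=\mu/\bar\chi$. Since $2b_n\le L\Sigma_n$, criterion (S1) gives $\chi_{n+1}=\chi_n+\xi_n$, and (S2) accepts $\zeta$. Thus the numbers $t_n=\chi_n/\bar\chi$ tend to $1$ and do not depend on the initial points. We have $x_{n+1}=S_{t_n}v_n$, where $S_t$ is the positively homogeneous map (2.12) formed with $t\lambda$.

Put $F(s)=s+\phi\Lambda(s+\Lambda(s))$ and $G(s)=(F(s)-s)(F(s)-s-2\Lambda(s))$. As $h\to0$, formula (2.12) gives, uniformly in $s$,
$$\arg S_1e^{ihs}=h\big(F(s)+o(1)\big),\qquad|S_1e^{ihs}|^2=1+h^2\big(G(s)+o(1)\big).$$
Here $F(0)=p$, $0<F'(0)<1$ and $G(0)=p(p-2)>0$. Choose $I=[-\eta,\eta]$ so small that $F(I)-p\subset\operatorname{int}I$ and $G>0$ on $I$. Fix $h$ small enough. Then $S_1$ maps the unit vectors of the closed cone
$$\mathcal K=\{re^{ihs}:r\ge0,\ s\in I+p\mathbb Z\}$$
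to interior points of $\mathcal K$ of modulus greater than one. By compactness and homogeneity, there is $\gamma>0$ such that
$$v\in\mathcal K,\quad|v'-S_1v|\le\gamma|v|\quad\Longrightarrow\quad v'\in\mathcal K,\quad|v'|\ge(1+\gamma)|v|.$$
Moreover, $|v_{n+1}-S_1v_n|\le o(1)|v_n|+\epsilon_{n+1}$, where the term $o(1)$ does not depend on the initial points. Hence there is a fixed $n_0$ such that $v_{n_0}\in\mathcal K$ and $|v_{n_0}|\ge1$ imply exponential divergence.

It remains to reach such a point. The multiplier in (2.12) has argument in $(0,\pi)$, so each $S_t$ induces a circle map of degree one, which is onto. We can therefore choose a unit vector $y$ with $S_{t_{n_0-1}}\cdots S_{t_1}y\in(0,\infty)$. Take $x_0=x_1=Ry$. The inertial terms are bounded by $\epsilon_n$, so $v_{n_0}/R$ tends to a positive real number as $R\to\infty$. That number is interior to $\mathcal K$, and every large $R$ works. □

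**Example 3.2** (Failure of the adaptive criteria at $\phi_*$). *Let $\phi=\phi_*$, and use (S1) or (S2) with $\chi_1=\zeta=1$. Take $\theta_n=1/(n+n_0)$ and $\epsilon_n=\theta_n^3$, with $n_0$ large. There are a pseudomonotone problem with $\mathcal C=\mathbb C$ and initial points for which $\{x_n\}$ has four cluster points, each at distance one from the solution.*

*Proof.* We construct the orbit first and the operator second. Translate coordinates so that the solution will be $0$ and the anchor is $4$. Step 1 becomes
$$v_n=(1-\theta_n)(x_n+\iota_n)+4\theta_n,\qquad\iota_n=\rho_n(x_n-x_{n-1}),\qquad|\iota_n|\le\epsilon_n.\tag{3.1}$$

Let $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)=(0,\pi/3,\pi,5\pi/3)$ and $\alpha_{n+4}=\alpha_n+2\pi$. Put $P_n=e^{i\alpha_n}$ and $\beta_n=(\alpha_n+\alpha_{n+1})/2$. The map $R_nx=P_nP_{n+1}\bar x$ is the reflection in the line $\mathbb Re^{i\beta_n}$. Define sequences by (3.1) and
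$$x_0=x_1=(1+100/n_0)P_1,\qquad x_{n+1}=R_nv_n,\qquad d_n=\tfrac12(v_n+R_nv_n).$$

To solve this recursion, let $U_ny=P_ny$ for even $n$ and $U_ny=P_n\bar y$ for odd $n$. Then $R_nU_n=U_{n+1}$ and $U_n^{-1}4=4P_n$. The points $y_n=U_n^{-1}v_n$, with $y_0=1+100/n_0$, satisfy
$$(n+n_0)(y_n-1)=(n+n_0-1)\big(y_{n-1}-1+U_n^{-1}\iota_n\big)+4P_n-1.$$
Hence $y_n=1+\theta_n(100+c_n+E_n)$, where
$$c_n=\sum_{j=1}^n(4P_j-1),\qquad E_n=\sum_{j=1}^n(j+n_0-1)U_j^{-1}\iota_j.$$
Since $P_0+P_1+P_2+P_3=1$, the sequence $\{c_n\}$ is $4$-periodic and $|c_n|\le15$. Also $|E_n|\le1$, and $|E_m-E_n|\le\theta_n-\theta_m$ for $m>n$. It follows that $|v_n-P_n|\le116\theta_n$. For $m>n$ with $m\equiv n\pmod4$, it also follows that
$$v_n-v_m=(\theta_n-\theta_m)(100P_n+r_{n,m}),\qquad|r_{n,m}|\le17.$$
The vector $d_n-d_m$ is the projection of $v_n-v_m$ onto $\mathbb Re^{i\beta_n}$, and $\cos(\beta_n-\alpha_n)\ge1/2$. Therefore
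$$|v_n-v_m|\le\tfrac{117}{33}|d_n-d_m|\qquad(m\equiv n\bmod4).\tag{3.2}$$

Take $n_0$ so large that $|\arg v_n-\alpha_n|\le\pi/12$ modulo $2\pi$, and that the points $v_n,d_n$ lie in eight small separated discs about the vertices $P_n$ and the midpoints $(P_n+P_{n+1})/2$. Prescribe
$$\lambda(v_n)=\frac{|v_n-d_n|}{|v_n|},\qquad\lambda(d_n)=(1+\mu)\frac{|v_n-d_n|}{|d_n|},\qquad\lambda(x)=1\quad(|x|\ge2).$$
In each residue class modulo $4$, the first two values are smooth positive functions of $v_n$. By (3.2), the prescribed data are Lipschitz, and they lie between two positive constants. Extend them to a Lipschitz function on $\mathbb C$ by McShane's theorem [9], and truncate it between those constants.

Let $\psi=\beta_n$ on $[\alpha_n-\pi/12,\beta_n]$ for each $n\in\mathbb Z$, and let $\psi$ be affine on the gaps. Then $\psi$ is nondecreasing and $0\le\psi(s)-s\le5\pi/12$. The operator $Qx=-i\lambda(x)|x|e^{i\psi(\arg x)}$ is Lipschitz, and it is pseudomonotone by Lemma 2.10.

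Since $v_n-d_n$ is a positive multiple of $-ie^{i\beta_n}$, we have
$$Qv_n=v_n-d_n,\qquad Qd_n=(1+\mu)(v_n-d_n).$$
With step size one, Steps 2 and 3 therefore produce $d_n$ and $v_n-2(v_n-d_n)=R_nv_n$. Moreover $2b_n=\mu\Sigma_n$, so both criteria keep $\chi_n=1$. The constructed sequence is thus a run of Algorithm 1.1, and $x_n-P_n\to0$. □

**Example 3.3** (Failure above $\phi_*$ in convex minimization). *Let $\phi>\phi_*$. For (S1) and (S2), there are admissible parameters, initial points, a disc $\mathcal C$ and a smooth convex function with Lipschitz gradient $Q$ such that neither $\{x_n\}$ nor $\{d_n\}$ converges to the solution.*

*Proof.* Put $\kappa=\phi(1+\mu)>2$. On the half-plane $\operatorname{Re}x>0$, define
$$\tau(x)=\frac{\operatorname{Im}x}{1+\operatorname{Re}x},\qquad G(x)=(\kappa-1)\frac{\tau(x)^2-i\tau(x)}{1+\tau(x)^2}.$$
The map $G$ depends only on $\tau$, and $\tau(G(x))=f(\tau(x))$, where
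$$f(\tau)=-\frac{(\kappa-1)\tau}{1+\kappa\tau^2}.$$
The function $f$ interchanges the points $\pm\sqrt{1-2/\kappa}$, and its derivative at both is $(\kappa-3)/(\kappa-1)\in(-1,1)$. Hence $G$ has an attracting two-cycle $\{p,\bar p\}$, where
$$p=\tfrac12\big(\kappa-2+i\sqrt{\kappa(\kappa-2)}\big),\qquad|p|^2=(\kappa-1)\operatorname{Re}p>\operatorname{Re}p>0.$$
This cycle has arbitrarily small compact neighborhoods $\mathcal W$ with $G(\mathcal W)\subset\operatorname{int}\mathcal W$. Choose one on which
$$\operatorname{Re}v>\tfrac23\operatorname{Re}p,\qquad\operatorname{Im}v\ne0,\qquad2\operatorname{Re}G(v)<|v|^2+|G(v)|^2.\tag{3.3}$$

Let $F:\mathbb R\to\mathbb R$ be smooth and convex, with $F'=-(1+\mu)$ on $(-\infty,\frac13\operatorname{Re}p]$ and $F'=-1$ on $[\frac23\operatorname{Re}p,\infty)$. Let $Qx=F'(\operatorname{Re}x)$, the gradient of $F(\operatorname{Re}x)$. Take $\mathcal C=\{|x|\le r\}$ with $0<r<\min\{1,\frac13\operatorname{Re}p\}$. The unique solution is the real number $r$.

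For $v\in\mathcal W$ and $\chi=1$, put $\hat\nu=(v+1)/|v+1|$. Then $d=r\hat\nu$ and $T=\{x:\langle\hat\nu,x\rangle\le r\}$. The point $v-\phi Qd=v+\kappa$ lies outside $T$, and its projection is
$$v^+=r\hat\nu+(\kappa-1)(1-\hat\nu\operatorname{Re}\hat\nu)=d+G(v).$$
Since $Qv-Qd=\mu$, the step size test reads $2\operatorname{Re}G(v)\le|v-d|^2+|G(v)|^2$. By (3.3), it holds throughout $\mathcal W$ when $r$ is small.

Take $\chi_1=\zeta=1$, $\xi_n=0$, $x_0=x_1=p$, $\theta_n=1/(n+n_0)$ and $\epsilon_n=\theta_n^3$. As long as $v_n\in\mathcal W$, the step size stays equal to one and $|v_{n+1}-G(v_n)|\le r+O(1/n_0)$. For small $r$ and large $n_0$, induction gives $v_n\in\mathcal W$ for all $n$. The imaginary parts of $v_n$ and $d_n$ then stay away from zero, while $x_n-v_n\to0$. □

**Remark 3.4.** We make two observations about these examples.

1. Example 3.1 covers the parameters with $\mu=0.4$ and $\phi=1.5$ in [15, Example 3.1]. Those parameters work well on the problem tested there, but they diverge on another problem satisfying (C1) and (C2).
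2. All three operators are Lipschitz, hence uniformly continuous. The range $\phi<\phi_*$ in [15, Theorem 2.15] for uniformly continuous pseudomonotone operators is therefore exact as well.

## 4. Conclusions

For Lipschitz problems under (C1)–(C3), we found the exact range of the step size ratio in the adaptive methods of Tan and Li. It is $(0,\phi_*)$ for pseudomonotone operators and $(0,\phi_*]$ for monotone operators. With a constant step size, the endpoint is also admissible for pseudomonotone problems with an interior solution. For the unconstrained plain iteration, the worst-case rate passes from $N^{-1/2}$ to $N^{-1/4}$ as the ratio approaches $\phi_*$, with the transition at distance of order $N^{-1/2}$ from $\phi_*$.

We have not settled whether the constant step size method converges at $\phi=\phi_*$ when $Q$ is pseudomonotone but not monotone and no solution lies in the interior of $\mathcal C$.

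## References

[1] R. I. Boţ, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, *European J. Oper. Res.*, **287** (2020), 49–60.

[2] R. I. Boţ, M. Sedlmayer and P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.

[3] G. Cai, Q. L. Dong and Y. Peng, Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators, *J. Optim. Theory Appl.*, **188** (2021), 447–472.

[4] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.

[5] C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.*, **60** (2015), 277–310.

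[6] J. Diakonikolas, C. Daskalakis and M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *Proc. AISTATS*, 2021, 2746–2754.

[7] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Èkonom. i Mat. Metody*, **12** (1976), 747–756.

[8] H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.

[9] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.*, **40** (1934), 837–842.

[10] L. Nirenberg, On elliptic partial differential equations, *Ann. Scuola Norm. Sup. Pisa (3)*, **13** (1959), 115–162.

[11] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher, Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems, arXiv:2302.09831.

[12] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.

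[13] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.

[14] S. Soe, M. K. Tam and V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.

[15] B. Tan and S. Li, Adaptive inertial subgradient extragradient methods for finding minimum-norm solutions of pseudomonotone variational inequalities, *J. Ind. Manag. Optim.* (2023), doi:10.3934/jimo.2023012.

[16] D. V. Thong, D. V. Hieu and T. M. Rassias, Self adaptive inertial subgradient extragradient algorithms for solving pseudomonotone variational inequality problems, *Optim. Lett.*, **14** (2020), 115–144.

[17] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581.
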